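# A SHORT PROOF OF THE ε-OPTIMAL BIDDING THEOREM FOR AN ELECTRICITY MARKET WITH TIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator offers a supply function into a single-node, uniform-price market and may tie with its rivals at finitely many known prices. Its profit is continuous and is strictly concave in quantity, and its residual demand at each price has no atoms. Under additional smoothness assumptions, Anderson and Xu showed that an optimal offer exists when ties are settled in the generator's favor. They also showed that undercutting and overcutting turn this offer into an ε-optimal one for any other feasible sharing rule. We obtain both results from a single lemma. If the value of a supply function at a jump is read as the quantity wanted in a tie, then expected profit is continuous under pointwise convergence. The lemma follows from a minimax formula for the dispatch and needs no derivatives.

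**Key words.** electricity markets, sharing rules, ε-optimal supply function, Helly's selection theorem

**AMS subject classifications.** 49J45, 91B26

## 1. Introduction.

In a wholesale electricity pool each generator states how much it will produce at each price, and the market clears where total supply meets demand. A generator must commit to its offer before it knows either the demand or its rivals' offers. It therefore has to maximize an expected profit over a set of monotone curves.

Klemperer and Meyer [8] studied competition in supply functions under uncertainty, and Green and Newbery [5] applied their model to electricity. For the problem of a single generator, Anderson and Philpott [1] expressed expected profit as a line integral against a *market distribution function* ψ. Anderson and Xu [2] proved that an optimal curve exists when ψ is smooth.

Smoothness fails when a rival offers a block of power at a predictable price. The generator may then prefer to offer just below that price, or just above it, and there need be no best offer. Anderson and Xu [3] dealt with this by introducing a sharing rule $\mathcal L^*$ that settles ties in the generator's favor. They proved that an optimal curve exists under $\mathcal L^*$ [3, Theorem 2.13 and Corollary 2.14]. Their key result is that shifting this curve slightly off the tie prices gives an ε-optimal offer under any feasible rule [3, Theorem 4.1].

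Their proof first derives a line integral formula with jump terms. It then compares curves by Green's theorem in each strip between tie prices, and by integration by parts along the edges of the strips. A further lemma is needed because the point at which a curve passes from one strip to the next is not continuous in the Hausdorff metric. We know of no other proof.

Our approach is to keep this crossing point as part of the offer. We work with arbitrary nondecreasing functions of price, and we interpret the value at a jump as the quantity the generator wants if there is a tie. The dispatch is then both a supremum and an infimum of expressions that each involve just one value of the function. It is therefore continuous under pointwise convergence. Existence follows from Helly's theorem. The approximation theorem follows because the shifted offers converge pointwise.

The model, the rule $\mathcal L^*$ and the shifting construction all come from [3]. The idea that a limit of strategies can determine a sharing rule goes back to Simon and Zame [11], and Jackson and Swinkels [7] show that tie-breaking is immaterial in a large class of private value auctions. Helly's theorem is a standard tool for monotone bids; see Athey [4]. Hart and Nisan [6] use pointwise compactness together with favorable tie-breaking for an existence problem in mechanism design. Our minimax formula is a version of the familiar equality between the max-min and min-max forms of the Sugeno integral; see Marichal [9]. What we add is the use of this formula to make the bidding problem continuous. Apart from elementary analysis and measure theory, Helly's theorem is the only result we use without proof.

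Throughout we assume finitely many known tie prices, a continuous profit that is strictly concave in quantity, and atomless residual demand. We first prove the continuity lemma and the existence of an optimal offer (section 2), and then the approximation theorem (section 3). These two sections contain the whole of the main proof. Next we recover the line integral form of the problem, assuming that ψ is continuous on each strip (section 4). We close with an example (section 5) and some remarks (section 6).

## 2. Problem formulation and preliminaries.

### 2.1. The market.

Generator A has capacity $q_M$ and may offer at prices in $[0,p_M]$. It earns $R(q,p)$ when it is dispatched a quantity $q$ at price $p$. We assume that $R$ is continuous on $[0,q_M]\times[0,p_M]$ and strictly concave in $q$. This allows for hedging contracts, as in $R(q,p)=pq-C(q)+Q(f-p)$.

Let Λ be the set of continuous curves in this rectangle that are nondecreasing in both coordinates and run from the origin to the edge $p=p_M$. The *supply function* of $\mathbf s\in\Lambda$ is $S(p)=\max\{q:(q,p)\in\mathbf s\}$. It is nondecreasing and right-continuous. The quantities on $\mathbf s$ at price $p$ form the interval $[S(p_-),S(p)]$, where $S(0_-)=0$.

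Demand $D$ and the rivals' total supply $S_B$ are random, and they enter only through the *residual demand*
$$r(p)=D(p)-S_B(p).$$
Each $r(p)$ is a random variable. In every realization $r$ is nonincreasing and right-continuous, and it is continuous outside a fixed set $\mathcal P=\{p^1<\dots<p^n\}\subset(0,p_M]$.

*Assumption* 2.1. $\Pr(r(p)=q)=0$ for all $q\in[0,q_M]$ and $p\in[0,p_M]$.

This is the first half of Assumption 2.6 of [3], in the form in which it is used there.

To avoid boundary cases we extend the price axis to $\mathbb R$. We put $S=0$ below $0$ and $S=S(p_M)$ above $p_M$. We continue $r$ from each end of $[0,p_M]$ with slope $-1$, and we evaluate $R$ at the nearest price in $[0,p_M]$. The *clearing price* is
$$\pi=\min\{p:S(p)\ge r(p)\}.$$
The extension changes nothing when the market clears within $[0,p_M]$, which is the situation considered in [3]. Otherwise it dispatches A's whole offer at the price cap if there is a shortage, and nothing at price zero if there is a surplus.

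### 2.2. Sharing rules.

At the clearing price consider the intervals
$$I_A=[S(\pi_-),S(\pi)],\qquad I_B=[r(\pi),r(\pi_-)].$$
They intersect, because $S(\pi_-)\le r(\pi_-)$ and $S(\pi)\ge r(\pi)$. A *feasible sharing rule* $\mathcal L$ assigns to each curve a measurable dispatch $\gamma\in I_A\cap I_B$. We fix any such rule and write $u(\mathbf s)=\mathbb E\,R(\gamma,\pi)$. If $\pi\notin\mathcal P$, then $I_B$ is a single point and the rule has no choice to make.

Write $\operatorname{proj}(y,I)$ for the point of a closed interval $I$ nearest to $y$. Let $q^j=q^j(\mathbf s)$ be the maximizer of $R(\cdot,p^j)$ on $[S(p^j_-),S(p^j)]$. The rule $\mathcal L^*$ of [3] dispatches $\operatorname{proj}(q^j,I_B)$ when $\pi=p^j$. We write $v(\mathbf s)$ for the expected profit under $\mathcal L^*$.

### 2.3. Schedules.

A *schedule* is a nondecreasing function $\sigma:\mathbb R\to[0,q_M]$ that is zero on $(-\infty,0)$ and constant on $(p_M,\infty)$. No one-sided continuity is required. We say that σ *lies on* $\mathbf s$ if $\sigma(p)\in[S(p_-),S(p)]$ for all $p$. Every schedule lies on exactly one curve in Λ, namely the curve with $S(p)=\sigma(p_+)$.

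Two schedules on $\mathbf s$ will be important. One is $S$ itself. The other is $\sigma_{\mathbf s}$, which equals $q^j$ at each $p^j$ and equals $S$ elsewhere.

Let σ lie on $\mathbf s$. For $p<\pi$ we have $\sigma(p)\le S(p)<r(p)$, and for $p>\pi$ we have $\sigma(p)\ge S(\pi)\ge r(p)$. Hence the clearing price is
$$\pi(\sigma)=\sup\{p:\sigma(p)<r(p)\}.\tag{2.1}$$
We define the dispatch and the value of σ by
$$x(\sigma)=\operatorname{proj}(\sigma(\pi),I_B),\qquad V(\sigma)=\mathbb E\,R(x(\sigma),\pi(\sigma)).$$
These are measurable: the supremum in (2.1) may be taken over rational $p$, and $r$ is jointly measurable because it is right-continuous.

A projection onto an interval lies between the point projected and every point of the interval. Thus
$$x(\sigma)\text{ lies between }\sigma(\pi)\text{ and every }\gamma\in I_A\cap I_B.\tag{2.2}$$
Since $\sigma(\pi)\in I_A$, it follows that $x(\sigma)\in I_A\cap I_B$. In particular $\mathcal L^*$ is feasible.

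The next lemma includes the optimality of $\mathcal L^*$, first shown in [3, Lemma 2.4].

LEMMA 2.2. *Let σ lie on $\mathbf s\in\Lambda$. Then*

(i) *$v(\mathbf s)=V(\sigma_{\mathbf s})$;*

(ii) *$u(\mathbf s)\le v(\mathbf s)$ and $V(\sigma)\le v(\mathbf s)$;*

(iii) *$u(\mathbf s)=V(S)$ if $S$ is continuous at every $p^j$.*

*Proof.* Part (i) restates the definition of $\mathcal L^*$. For the other parts we need only consider $\pi=p^j$. The concave function $R(\cdot,p^j)$ is maximized over $I_A$ at $q^j=\sigma_{\mathbf s}(p^j)$. By (2.2) it is therefore at least as large at $x(\sigma_{\mathbf s})$ as at any $\gamma\in I_A\cap I_B$. This gives (ii). In (iii) the interval $I_A$ is a single point, so all feasible dispatches agree. ∎

### 2.4. Continuity of the expected profit.

LEMMA 2.3. *For every schedule σ and every realization of $r$,*
$$x(\sigma)=\sup_p\,\min\{\sigma(p),r(p_-)\}=\inf_p\,\max\{\sigma(p),r(p)\}.\tag{2.3}$$

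*Proof.* Write $x=x(\sigma)$. Since $x\in I_A\cap I_B$,
$$\sigma(p)\le x\le r(p)\quad\text{for }p<\pi,\qquad r(p_-)\le x\le\sigma(p)\quad\text{for }p>\pi.$$
Together with the definition of $x$, which covers $p=\pi$, this gives
$$\min\{\sigma(p),r(p_-)\}\le x\le\max\{\sigma(p),r(p)\}\quad\text{for all }p.$$
It remains to see that both bounds are sharp.

- If $x=\sigma(\pi)$, both are attained at $p=\pi$.
- If $x<\sigma(\pi)$, then $x=r(\pi_-)$. The lower bound is attained at π, and the upper bound tends to $x$ as $p\uparrow\pi$.
- If $x>\sigma(\pi)$, then $x=r(\pi)$. The upper bound is attained at π, and the lower bound tends to $x$ as $p\downarrow\pi$. ∎

LEMMA 2.4. *Under Assumption 2.1, if schedules $\sigma_k$ converge to a schedule σ at every point, then $V(\sigma_k)\to V(\sigma)$.*

*Proof.* Fix a realization. For each $p$, the minimum and the maximum in (2.3) are continuous functions of the number $\sigma(p)$. The supremum formula therefore gives $\liminf x(\sigma_k)\ge x(\sigma)$, and the infimum formula gives $\limsup x(\sigma_k)\le x(\sigma)$. So the dispatch converges.

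A strict inequality between $\sigma(p)$ and $r(p)$ also holds for $\sigma_k(p)$ when $k$ is large. By (2.1) and monotonicity,
$$\pi(\sigma)\le\liminf\pi(\sigma_k)\le\limsup\pi(\sigma_k)\le\bar\pi:=\inf\{p:\sigma(p)>r(p)\}.$$
If $\pi(\sigma)<\bar\pi$, then $\sigma=r$ on the open interval between them. This interval lies in $[0,p_M]$, since $r$ is strictly decreasing elsewhere. Hence $r(p)=\sigma(p)$ for some rational $p\in[0,p_M]$, an event of probability zero by Assumption 2.1. So the price converges almost surely.

As $R$ is bounded and continuous, the result follows by dominated convergence. ∎

### 2.5. Existence of an optimal offer.

Helly's selection theorem [10, Chapter VIII] states that a uniformly bounded sequence of nondecreasing functions on an interval has a subsequence that converges at every point. Since a schedule is determined by its values on $[-1,p_M+1]$, every sequence of schedules has a subsequence converging everywhere to a schedule.

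THEOREM 2.5 (existence). *Under Assumption 2.1, the expected profit $v$ under $\mathcal L^*$ attains its maximum on Λ.*

*Proof.* Choose schedules whose values tend to $\sup V$, and pass to a subsequence with pointwise limit $\sigma^*$. By Lemma 2.4, $V(\sigma^*)=\sup V$. Let $\mathbf s^*$ be the curve on which $\sigma^*$ lies. For every $\mathbf s\in\Lambda$, Lemma 2.2 gives
$$v(\mathbf s^*)\ge V(\sigma^*)\ge V(\sigma_{\mathbf s})=v(\mathbf s).\qquad∎$$

## 3. Construction of ε-optimal offers by undercutting and overcutting.

We need only two properties of the shifted curves.

DEFINITION 3.1. *A family of curves $\mathbf s(\delta)\in\Lambda$, defined for small $\delta>0$ and with supply functions $S_\delta$, is a* tie-free approximation *to $\mathbf s$ if*

(a) *$S_\delta(p)=S(p)$ at every $p\in[0,p_M]$ whose distance from $\mathcal P$ exceeds δ;*

(b) *$S_\delta(p^j_-)=S_\delta(p^j)=q^j(\mathbf s)$ for every $j$.*

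Such a family always exists. For $p\in[0,p_M]$ and small δ, put
$$S_\delta(p)=\begin{cases}q^j&\text{if }p^j-\delta\le p<p^j+\delta\text{ for some }j,\\ S(p)&\text{otherwise.}\end{cases}\tag{3.1}$$
This undercuts with the quantity up to $q^j$ and overcuts with the quantity beyond it.

The construction in [3, section 4] is slightly different, and we check that it is also covered. It assumes that $R_q(q,p)$ exists and has the sign of $p-\Gamma(q)$, for a continuous increasing function Γ. A point $(q,p)\in\mathbf s$ with $|p-p^j|\le\delta$ is moved vertically to the price $\operatorname{proj}(\Gamma(q),[p^j-\delta,p^j+\delta])$ if
$$p\le p^j\text{ and }\Gamma(q)\le p^j,\qquad\text{or}\qquad p\ge p^j\text{ and }\Gamma(q)>p^j.$$
All other points stay where they are, and gaps are filled with vertical segments.

Two details of this description need comment. In [3] the conditions on Γ are written as membership of regions $\Psi_+$ and $\Psi_-$. We take these to be the two sides of the line $p=\Gamma(q)$ in the whole rectangle, and not just in the set where $0<\psi<1$; section 5 shows that this reading is needed. Also, if $p^n=p_M$, anything moved above the cap is withheld.

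LEMMA 3.2. *When such a function Γ exists, this construction gives a tie-free approximation to any $\mathbf s\in\Lambda$.*

*Proof.* Nothing changes outside the strips $|p-p^j|\le\delta$, which gives (a). Fix $j$, put $a=S(p^j_-)$ and $b=S(p^j)$, and let $K$ be the part of $\mathbf s$ in the $j$th strip. The range of quantities on $K$ shrinks to $[a,b]$ as $\delta\downarrow0$. For small δ there are three cases.

- If $\Gamma(b)<p^j$, then $q^j=b$ and $\Gamma<p^j$ on $K$. The points of $K$ that move are those with $p\le p^j$.
- If $\Gamma(a)>p^j$, then $q^j=a$ and $\Gamma>p^j$ on $K$. The points of $K$ that move are those with $p\ge p^j$.
- Otherwise $q^j$ is the unique solution of $\Gamma(q)=p^j$. All of $K$ moves, unless $\mathbf s$ has a vertical segment rising from $(q^j,p^j)$. If it does, take δ less than the length of that segment; the points of $K$ that move are then those with $p\le p^j$.

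In each case the moved points are those whose prices lie in a certain interval. Their new prices lie in the same interval and are nondecreasing in $q$, so the new curve is monotone. On it, points with $q<q^j$ have prices below $p^j$, and points with $q>q^j$ have prices above $p^j$. This is (b). ∎

We can now prove the main theorem.

THEOREM 3.3. *Suppose that Assumption 2.1 holds, and let $u$ be the expected profit under any feasible sharing rule. Let $\mathbf s^*$ be any maximizer of $v$, and let $\mathbf s^*(\delta)$ be any tie-free approximation to it, such as (3.1) or that of Lemma 3.2. Then*
$$\lim_{\delta\downarrow0}u(\mathbf s^*(\delta))=\sup_{\mathbf s\in\Lambda}u(\mathbf s)=v(\mathbf s^*).$$

*Proof.* By (b) and Lemma 2.2(iii), $u(\mathbf s^*(\delta))=V(S_\delta)$. By (a) and (b), for each fixed $p\le p_M$ we have $S_\delta(p)=\sigma_{\mathbf s^*}(p)$ once δ is small. So $S_\delta$ converges everywhere to the schedule $\sigma(p)=\sigma_{\mathbf s^*}(\min\{p,p_M\})$. Lemmas 2.4 and 2.2(ii) give
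$$V(\sigma)=\lim_{\delta\downarrow0}u(\mathbf s^*(\delta))\le\sup_{\mathbf s\in\Lambda}u(\mathbf s)\le v(\mathbf s^*)=V(\sigma_{\mathbf s^*}).$$
If $p^n<p_M$, then $\sigma=\sigma_{\mathbf s^*}$ and we are done.

If $p^n=p_M$, the two schedules have the same outcome unless $r(p_M)>q^n$. In that event both are paid $p_M$, and both are dispatched a quantity in $[S(p^n_-),S(p^n)]$, where $S$ is the supply function of $\mathbf s^*$. The schedule σ is dispatched $q^n$, which is the most profitable such quantity. Hence $V(\sigma)\ge V(\sigma_{\mathbf s^*})$, and again equality holds throughout. ∎

## 4. Expected profit as a line integral.

In [3] the existence theorem is also stated for an objective written in terms of ψ. We recover that version here. Nothing in this section is needed for Theorems 2.5 and 3.3.

For $p\notin\mathcal P$ the market distribution function is $\psi(q,p)=\Pr(r(p)<q)$. Define
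$$\psi_-(q,p)=\Pr(r(p_-)<q),\qquad\psi_+(q,p)=\Pr(r(p)\le q),\qquad\Phi=\psi_+-\psi_-.$$
By Assumption 2.1, $\psi_-=\psi_+=\psi$ for $p\notin\mathcal P$. At $p^j$ the functions $\psi_-$ and $\psi_+$ are the limits of ψ from below and from above, by continuity of probability along monotone sequences of events.

The prices in $\mathcal P$ cut the rectangle into $n+1$ closed strips. Let $\psi^j$ be ψ on the $j$th strip, with the value $\psi_+$ on the edge $p=p^{j-1}$ and $\psi_-$ on the edge $p=p^j$. The points $z^j=(q^j,p^j)$ cut $\mathbf s$ into arcs $\mathbf s^1,\dots,\mathbf s^{n+1}$. The objective in [3, equation (2.12)] is
$$J(\mathbf s)=\sum_{j=1}^{n+1}\int_{\mathbf s^j}R\,d\psi^j+\sum_{j=1}^nR(z^j)\Phi(z^j).$$
It does not involve the values of ψ at prices in $\mathcal P$, so we need no semicontinuity condition on them.

THEOREM 4.1. *Suppose that Assumption 2.1 holds and that each $\psi^j$ is continuous. Then*
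$$J(\mathbf s)=v(\mathbf s)-R(0,0)\Pr(r(0)<0)-h(S(p_M)),\tag{4.1}$$
*where $h(q)=R(q,p_M)\Pr(r(p_M)>q)$. In particular, $J(\mathbf s)=v(\mathbf s)$ if the market clears in $[0,p_M]$ almost surely. Whether or not it does, $J$ attains its maximum on Λ.*

*Proof.* Let $Z=(x,\pi)$ be the outcome of $\sigma_{\mathbf s}$. It lies on $\mathbf s$ or on one of the vertical rays extending $\mathbf s$, so it is comparable in the componentwise order with every $z=(q,p)\in\mathbf s$. Put $F(z)=\Pr(Z\le z)$.

If $Z\le z$, then $r(p)\le r(\pi)\le x\le q$. If $Z\ge z$, then $q\le x\le r(\pi_-)\le r(p_-)$. Hence $\psi_-(z)\le F(z)\le\psi_+(z)$, and so $F=\psi$ when $p\notin\mathcal P$. Now let $p=p^j$.

- Suppose $q\ge q^j$. If $r(p^j)\le q$, then $\pi\le p^j$, and (2.3) gives $x\le\max\{q^j,r(p^j)\}\le q$. Thus $F(z)=\psi_+(z)$.
- Suppose $q<q^j$. If $r(p^j_-)>q$, then (2.3) gives $x\ge\min\{q^j,r(p^j_-)\}>q$. Thus $F(z)\le\Pr(r(p^j_-)\le q)$, which equals $\psi_-(z)$ because $\psi^j$ is continuous. So $F(z)=\psi_-(z)$.

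The distribution function of $Z$ along $\mathbf s$ therefore follows $\psi^j$ on the $j$th arc and jumps by $\Phi(z^j)$ at $z^j$. It starts from $F(0,0)=\Pr(r(0)<0)=\Pr(\pi<0)$. It follows that $J(\mathbf s)$ is the contribution to $v(\mathbf s)$ from the event $0\le\pi\le p_M$. The events $\pi<0$ and $\pi>p_M$ contribute the two terms subtracted in (4.1).

Finally, $h$ is continuous by Assumption 2.1, and $S(p_M)=\sigma(p_M+1)$ for every σ lying on $\mathbf s$. The proof of Theorem 2.5 thus applies with $V(\sigma)$ replaced by $V(\sigma)-h(\sigma(p_M+1))$. ∎

## 5. An example.

Take $q_M=2$, $p_M=3$ and $R(q,p)=pq-q^2/2$. Demand is a price-independent quantity ξ, uniform on $[0,2]$, and a single rival offers two units at price 1. The price never exceeds 1 and A's dispatch never exceeds ξ. So A earns at most $R(\min\{\xi,1\},1)$, which has mean $5/12$.

Let $\mathbf s^*$ offer two units at price 1. Then $q^1=1$, and $\mathcal L^*$ dispatches $\min\{\xi,1\}$ at price 1. Hence $\mathbf s^*$ is optimal and $v(\mathbf s^*)=5/12$.

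Under proportional sharing no curve attains this value. To keep the price at 1 almost surely, A must offer nothing below 1, and then it is dispatched at most $\xi/2$. The approximation (3.1) offers one unit at $1-\delta$ and one at $1+\delta$. It earns $5/12-\delta/4$, in agreement with Theorem 3.3.

The overcutting is essential here, even though $\psi_+(q,1)=1$ for every $q$. If the second unit were left at price 1, proportional sharing would dispatch $1+(\xi-1)/3$ whenever $\xi>1$, and the resulting loss would not vanish with δ.

The example also shows why pointwise convergence is the useful notion. The curves that offer both units at $1-\delta$ have the same Hausdorff limit $\mathbf s^*$ as the curves (3.1), but their expected profit tends to $1/3$. The pointwise limits of the two families are different: at $p=1$ one takes the value 2 and the other the value 1.

## 6. Discussion.

The discontinuity in this bidding problem arises because a limiting curve does not record how much was offered on each side of a tie price. A limiting schedule keeps exactly this information. With it, existence and approximation both follow from Lemma 2.4.

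The roles of the hypotheses are also easier to see. Concavity makes $\mathcal L^*$ the best sharing rule. Assumption 2.1 is needed in the main proof only for convergence of the price, since the dispatch converges in every realization. Differentiability of demand, of the rivals' offers and of ψ is not used at all.

Derivatives do matter for the first order conditions in [3, section 3], which help to locate an optimal curve. Those conditions play no part in the existence and approximation theorems, and we have not revisited them.
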